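\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}
\title{A short proof of the tight $m/2$ guarantee for extending optimal
two-machine schedules subject to a conflict graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the tight $m/2$ guarantee}
\institute{}
\maketitle

\begin{abstract}
Weighted unit execution time jobs with a common deadline are to be scheduled on
$m>2$ identical machines so that conflicting jobs never overlap and the on-time
jobs have the largest total weight. Zinder, Berli\'nska and Peter proved that
every algorithm which keeps on time all on-time jobs of an optimal two-machine
schedule has worst-case ratio exactly $m/2$. A shorter proof of this theorem is
presented. The upper bound is obtained by keeping the two most valuable machines
of an optimal schedule, and its tightness by using jobs that conflict with all
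other jobs. The same argument shows that the bound is tight even for interval
conflict graphs and that it remains valid for arbitrary processing times.
\end{abstract}

\section{Introduction}

A set $N=\{1,\dots,n\}$ of jobs is to be processed, from time $0$ and without
preemptions, on $m$ identical parallel machines. Job $j$ has a positive integer
processing time $p_j$ and a positive weight $w_j$. If all $p_j=1$, the jobs are
called unit execution time (UET) jobs. A schedule gives every job a machine and
a starting time. Two jobs must not overlap in time if they share a machine or
are adjacent in a given conflict graph $G(N,E)$. The complement of this graph is
called the agreement graph.

A job is on time if it is completed by the common deadline $D$, a positive
integer, and is tardy otherwise. The set of on-time jobs of a schedule $\sigma$
is denoted by $J(\sigma)$, and the function to be maximised is
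\[
 F(\sigma)=\sum_{j\in J(\sigma)}w_j .
\]
The model describes, for example, the maintenance of a communication network,
where two changes that affect the same element cannot be made simultaneously
\cite{HVZN}. Its UET case with an interval conflict graph describes certain
make-to-order systems \cite{ZBP}.

For UET jobs, Zinder, Berli\'nska and Peter \cite{ZBP} solved the two-machine
problem in polynomial time. They then considered all algorithms for $m>2$ that
keep on time the on-time jobs of an optimal two-machine schedule, and proved
that each of them has worst-case ratio exactly $m/2$
\cite[Theorem~1]{ZBP}. The purpose of this paper is to give a simpler proof of
both parts of that theorem, for every $m>2$ and every $D$. The proof, in
Subsection~\ref{sec:approx}, relies only on the definitions. For completeness,
it is preceded by a compact version of the two-machine algorithm.

\section{Related work}

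Much of the literature on conflict graphs deals with the makespan. For UET jobs,
this problem reduces to maximum matching on two machines and is strongly NP-hard
on three \cite{BC}. The two-machine case remains polynomially solvable for
processing times in $\{1,2\}$ \cite{EHKR}. For the total weight of on-time jobs,
integer programming formulations can be found in \cite{HTN,HVZN,ZBP}.

The only earlier proof of the $m/2$ guarantee known to the author is the
original one in \cite{ZBP}. It splits an optimal schedule into unit time slots,
sorts the jobs of each slot by weight, bounds all but the first two by the third
weight (slots with at most two jobs being a separate case), and sums the
resulting inequalities. For tightness, it takes an agreement graph formed by a
clique of $mD$ jobs and $D$ disjoint edges, restricts the difference between the
two weights in terms of the desired accuracy, and determines the optimal value.

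The proof below selects two whole machines instead of two jobs per slot, so that
the slots, the case distinction and the summation are not needed. Keeping the
most valuable machines is a standard averaging device in throughput
maximisation, and no novelty is claimed for it. For instance, Megow and
Zondervan \cite[Section~5.1]{MZ}, continuing the work of Kalyanasundaram and
Pruhs \cite{KP} on eliminating migration, keep the best $m$ of $2m-1$ machines.
The tight instances below are a simplification of those in \cite{ZBP}: each
disjoint edge is replaced by a single job, and the ratio is bounded without
determining the optimal value.

\section{Scheduling UET jobs}

\subsection{Polynomial-time algorithm for $m=2$}

This subsection is not used in the proof of Theorem~\ref{th:main}. It shows that
the two-machine schedule appearing in the theorem can be found efficiently. The
result is due to \cite{ZBP}, where it is obtained with a graph on $4n-2D$ nodes;
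the graph below has $2n$ nodes. As in \cite{ZBP}, the number of slots is
controlled by extra nodes, an idea attributed there to Plesn\'{\i}k \cite{P}.
The only external fact needed is that a minimum cost perfect matching, if one
exists, can be found in polynomial time \cite{E,LP}.

\begin{proposition}[\cite{ZBP}]
For UET jobs and $m=2$, an optimal schedule can be found in polynomial time.
\end{proposition}

\begin{proof}
If $n\le D$, the jobs are processed one after another, so let $n>D$. Rounding
all starting times down preserves feasibility and does not decrease $F$. Hence,
each on-time job may be assumed to occupy one of the $D$ slots $[t-1,t]$,
$1\le t\le D$. It may also be assumed that none of these slots is empty, since
an empty slot can receive a tardy job or, if there is none, one of two jobs that
share a slot.

Add to the agreement graph $D$ \emph{idle} nodes, each joined to all jobs, and
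$n-D$ \emph{rejection} nodes, each joined to all jobs and all idle nodes. An
edge between job $j$ and a rejection node costs $w_j$. All other edges cost $0$.

A schedule with no empty slot gives $D$ disjoint edges: the two jobs of a slot
are matched together, and a lone job is matched with an idle node. Matching the
remaining $n-D$ jobs and idle nodes with the rejection nodes gives a perfect
matching. Conversely, a perfect matching has exactly $D$ edges that avoid the
rejection nodes. Each covers one job or two non-conflicting jobs and is given
its own slot, and the other jobs are processed one at a time after $D$. In both
directions, the cost of the matching equals the total weight of tardy jobs. So,
a minimum cost perfect matching gives an optimal schedule.
\qed
\end{proof}

\subsection{Approximation algorithms for $m>2$}
\label{sec:approx}

Let $\sigma^*$ be an optimal schedule on $m$ machines, and let $\sigma_2$ be an
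optimal schedule for the same jobs, conflict graph and deadline on two machines.
Following \cite{ZBP}, $\mathfrak{A}$ stands for the family of algorithms $A$
whose output $\sigma^A$ always satisfies
\[
 J(\sigma_2)\subseteq J(\sigma^A).
\]
If there are several optimal two-machine schedules, the algorithm may use any of
them as $\sigma_2$.

\begin{theorem}[\cite{ZBP}]\label{th:main}
For UET jobs and $m>2$, every algorithm $A\in\mathfrak{A}$ satisfies
\[
 F(\sigma^*)\le\frac{m}{2}\,F(\sigma^A).
\]
Whatever $A\in\mathfrak{A}$ and the deadline $D$, the factor $m/2$ cannot be
replaced by a smaller one.
\end{theorem}

\begin{proof}
Let $W_1\ge\dots\ge W_m$ be the total weights of the on-time jobs on the
individual machines in $\sigma^*$. Keeping the on-time jobs of the first two
machines in place, and processing all other jobs one at a time after $D$, gives
a two-machine schedule of value $W_1+W_2$. Since the mean of the two largest
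$W_i$ is at least the mean of all of them,
\begin{equation}\label{eq:bound}
 F(\sigma^A)\ge F(\sigma_2)\ge W_1+W_2\ge\frac{2}{m}\,F(\sigma^*).
\end{equation}

For tightness, take $D$ \emph{heavy} jobs of weight $1$, each in conflict with
all other jobs, and $mD$ \emph{light} jobs of weight $w<1/2$, with no conflicts
among them. A two-machine schedule with $h$ on-time heavy jobs leaves each
machine $D-h$ time units for on-time light jobs, so its value is at most
$h+2w(D-h)$. For $h<D$, this is less than the value $D$ given by the heavy jobs
alone. Hence, all heavy jobs are on time in $\sigma_2$, and therefore in
$\sigma^A$. They block the whole interval $[0,D]$, so $F(\sigma^A)=D$. But $m$
machines can complete all light jobs on time, and thus
\[
 F(\sigma^*)\ge mwD=mw\,F(\sigma^A),
\]
where $w$ can be chosen arbitrarily close to $1/2$.
\qed
\end{proof}

In \cite{ZBP}, the optimal makespan is assumed to exceed $D$. Inequality
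(\ref{eq:bound}) does not need this assumption, and the tight instances satisfy
it because they have more than $mD$ jobs.

The conflict graph of these instances is a star when $D=1$. For every $D$, it is
an interval graph: represent the light jobs by pairwise disjoint intervals, and
each heavy job by an interval containing them all. Consequently, the guarantee
is tight even for the conflict graphs of the make-to-order systems. The
instances in \cite{ZBP} do not show this, because two jobs of the clique and the
two ends of a disjoint edge induce a four-cycle in their conflict graph.

\section{Scheduling jobs with arbitrary processing times}

The derivation of (\ref{eq:bound}) does not refer to the processing times, and
the number two plays no special role in it. For $1\le k<m$, let $\sigma_k$ be an
optimal schedule on $k$ machines, and let $\mathfrak{A}_k$ be the family of
algorithms $A$ that always satisfy $J(\sigma_k)\subseteq J(\sigma^A)$.

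\begin{theorem}
For arbitrary processing times and $1\le k<m$, every algorithm
$A\in\mathfrak{A}_k$ satisfies
\[
 F(\sigma^*)\le\frac{m}{k}\,F(\sigma^A).
\]
Whatever $A\in\mathfrak{A}_k$ and $D$, the factor $m/k$ cannot be reduced, even
for UET jobs and interval conflict graphs.
\end{theorem}

\begin{proof}
Keeping the $k$ most valuable machines of $\sigma^*$ gives
\[
 F(\sigma^A)\ge F(\sigma_k)\ge W_1+\dots+W_k\ge\frac{k}{m}\,F(\sigma^*).
\]
For tightness, take the instances from the proof of Theorem~\ref{th:main} with
$w<1/k$. Since $h+kw(D-h)<D$ for $h<D$, all heavy jobs are on time in
$\sigma_k$. As before, $F(\sigma^A)=D$ and $F(\sigma^*)\ge mwD$, and $w$ can be
arbitrarily close to $1/k$.
\qed
\end{proof}

This theorem makes no claim about running time. For arbitrary processing times,
finding $\sigma_k$ is NP-hard already for $k=1$, where it is the knapsack
problem.

\section{Conclusions}

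The $m/2$ guarantee of \cite{ZBP} follows from one averaging step over the
machines, and its tightness from jobs that must be processed alone. These jobs
also show that an algorithm with a better guarantee must sometimes make tardy a
job which is on time in the optimal two-machine schedule, even for UET jobs and
interval conflict graphs. The worst-case analysis of algorithms that allow such
exchanges is a natural direction for further research.

\end{document}
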